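# Thermoelectric Networks: Universal Computation and Transport without Negative Differential Conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamic networks compute by relaxing to a steady state, and with one conserved charge they need negative differential conductance (NDC) to compute a non-monotone function. In their quantum-dot realization, the finite reservoirs charge up but are not allowed to heat up. We ask what such networks can do when the reservoirs also keep the energy they receive. We give a complete answer, up to uniform approximation, for dots with rigid levels, which never exhibit NDC. A continuous input–output map can be approximated if and only if it respects the zeroth law of thermodynamics. Any three dot energies suffice, two do not, and the steady state can be made globally attracting. A continuous multiterminal transport law can be approximated if and only if it conserves particles and energy, vanishes at equilibrium and obeys the second law. As a consequence, these networks can be multistable, oscillatory or chaotic. We also show that two voltage–temperature probes can already have more than one self-consistent state.

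## I. Introduction

The functions that a physical network can compute are limited by its transport laws. Lipka-Bartosik *et al.* [1] studied this limitation for *thermodynamic networks*, in which finite reservoirs exchange a conserved charge and the answer is read from the steady state. If all differential conductances are positive, the output is monotone in the inputs. If channels with tunable NDC are available, every continuous function can be approximated after rescaling the output.

Electrical circuits show a similar division. Van Waarde, Scellier and Nguyen [2] recently proved that networks of monotone resistors approximate exactly the monotone, shift-equivariant functions. Universality has been obtained by adding active amplifiers [3] or a differential readout (see Ref. [4]).

The quantum-dot networks of Ref. [1] suggest another possibility. An electron crossing a dot carries energy as well as charge. The model lets the charge change the chemical potential of a finite reservoir, but treats the temperature as a fixed parameter. *What can the network do if the temperatures float as well?*

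In this work, we answer this question for dots with no electrostatic shift, which are cooperative whenever the temperatures are fixed. With floating temperatures, the only remaining constraint on the input–output map is that inputs in mutual equilibrium bring the output to the same equilibrium (Theorem 1). No NDC, amplifier or rescaled readout is needed. The only constraints on the terminal currents are the laws of thermodynamics (Theorem 2). Rigid dots and thermalizing reservoirs can therefore imitate the steady response of any autonomous thermoelectric machine with continuous characteristics.

The basic component is well known. A reservoir between two dots is the quantum-dot refrigerator of Ref. [5] and the energy harvester of Ref. [6], and it operates reversibly when the occupations match [7]. Many individual thermoelectric devices have been designed [8], including thermal transistors that need no negative differential thermal conductance [9]. Our contribution is to determine everything that networks of rigid dots can do. The nearest results of this kind that we know concern the linear response of elastic structures [10].

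A reservoir with floating chemical potential and temperature is also called a voltage–temperature probe. The self-consistent state of several such probes is unique in linear response [11]. Far from equilibrium, Jacquet and Pillet [12] proved uniqueness for probes that adjust only one of the two variables, and noted that no result was available when both adjust. Shastry and Stafford [13] then proved uniqueness for a single probe. We show that it fails for two.

## II. Thermoelectric networks

### A. Network structure and dynamics

We set $k_B=1$ and describe a reservoir by the state
$$
\xi=(\mu/T,\,-1/T)\in\Omega:=\mathbb R\times(-\infty,0).
$$
An electron of energy $\epsilon$ carries the charges $v_\epsilon=(1,\epsilon)$. We write
$$
\xi(\epsilon):=\xi\cdot v_\epsilon=\frac{\mu-\epsilon}{T},\qquad f(u):=\frac1{1+e^{-u}} .
$$
A state is thus a decreasing affine function of energy, and $f(\xi(\epsilon))$ is its Fermi–Dirac occupation.

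A *thermoelectric network* is a finite multigraph of reservoirs joined by dots. A dot $e=(\alpha,\beta)$ has a fixed level $\epsilon_e$ and a coupling $\gamma_e>0$. Its particle current from $\alpha$ to $\beta$ is
$$
I_e=\gamma_e\big[f(\xi_\alpha(\epsilon_e))-f(\xi_\beta(\epsilon_e))\big]. \tag{1}
$$
This is the current law of Ref. [1] with zero electrostatic shift. A large $\gamma_e$ can be read as many weakly coupled dots in parallel.

Orienting the edges at $\alpha$ outward, the particle number and energy $q_\alpha\in\mathbb R^2$ of a free reservoir obey
$$
\dot q_\alpha=-J_\alpha,\qquad J_\alpha:=\sum_{e\ni\alpha}I_e\,v_{\epsilon_e}. \tag{2}
$$
We take the reservoirs to be Fermi gases with constant density of states, so that
$$
q_\alpha=C_\alpha\Big(\mu_\alpha,\ \tfrac12\mu_\alpha^2+\tfrac{\pi^2}{6}T_\alpha^2\Big). \tag{3}
$$
The first component is the constant-capacity relation of Ref. [1]. The matrix $\mathcal C_\alpha=\partial q_\alpha/\partial\xi_\alpha$ is symmetric and positive definite. Equation (3) affects the dynamics but not the steady states.

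No edge exhibits NDC. At every operating point, $I_e$ increases with $\mu_\alpha$ and decreases with $\mu_\beta$. Even the matrix conductance $-\partial(I_ev_{\epsilon_e})/\partial\xi_\beta=\gamma_ef'(\xi_\beta(\epsilon_e))\,v_{\epsilon_e}v_{\epsilon_e}^\top$ is positive semidefinite.

### B. Steady states

We clamp $n\ge2$ reservoirs, the *terminals*, at states $x=(x_1,\dots,x_n)$ in a compact set $K\subset\Omega^n$. Any reference reservoir or power supply counts as a terminal. The equilibrium inputs form the diagonal
$$
\Delta:=\{x:\ x_1=\dots=x_n\}.
$$

A network is *well posed on $K$* if, for each $x\in K$, it has exactly one steady state and this state is linearly stable for all capacities $C_\alpha>0$. A well-posed network with parameters $\theta$ defines two maps. The *input–output map* $N_\theta(x)\in\Omega^m$ lists the steady states of $m$ chosen free reservoirs. The *transport law* $\mathcal J_\theta(x)\in(\mathbb R^2)^n$ lists the currents leaving the terminals.

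### C. Reversible levers

Attach a free reservoir to an input $(\mu,T)$ at level $\epsilon_1$ and to a reference $(0,T)$ at level $\epsilon_2\ne\epsilon_1$. Since $v_{\epsilon_1}$ and $v_{\epsilon_2}$ are independent, both currents vanish at steady state. The line $\xi(\epsilon)$ is therefore pinned at two points, like a lever. For $|\mu|<|\epsilon_2-\epsilon_1|$ this gives
$$
\mu_{\rm out}=\frac{\epsilon_2\,\mu}{\mu+\epsilon_2-\epsilon_1},\qquad T_{\rm out}=\frac{(\epsilon_2-\epsilon_1)\,T}{\mu+\epsilon_2-\epsilon_1}.
$$
The gain at $\mu=0$ is $\epsilon_2/(\epsilon_2-\epsilon_1)$, which can be any real number. This does not contradict Ref. [1], since Eq. (2) is not a cooperative system in the chemical potentials alone.

Two levels nevertheless give very little. If every dot has level $\epsilon_1$ or $\epsilon_2$, the condition $J_\alpha=0$ splits into two Kirchhoff laws, each linear in the occupations at one level. In a well-posed network, each free node is connected to a terminal by a path of dots of each level, since otherwise the occupations on its component could be shifted. Hence
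$$
f(\xi_{\rm out}(\epsilon_r))=\sum_i p_{ir}\,f(x_i(\epsilon_r)),\qquad r=1,2, \tag{4}
$$
for fixed probability vectors $(p_{ir})_i$. A two-level network of any size only averages occupations.

### D. Universal approximation

A third level removes every restriction except one.

**Theorem 1 (Universal computation).** *Let $K\subset\Omega^n$ be compact and $F:K\to\Omega^m$ continuous. Then $F$ is a uniform limit of input–output maps of networks that are well posed on $K$ if and only if*
$$
F(x)=(x_1,\dots,x_1)\qquad\text{for all }x\in K\cap\Delta. \tag{5}
$$
*The networks can be built from any three prescribed distinct levels, and so that the steady state attracts every initial state, for all capacities. If $K\cap\Delta=\emptyset$ and $F$ is smooth near $K$, the first derivatives can be made to converge as well.*

*Proof sketch.* A weakly coupled reservoir averages the occupations of its neighbors. With three levels, levers also add and subtract states exactly. The first operation is linear in $f(\xi(\epsilon))$ and the second is linear in $\xi$. Combining them produces squares and cubes of small signals, and these generate a dense algebra. A chain of levers then amplifies the result while keeping all temperatures positive. Finally, Pauli exclusion gives $|I_e|<\gamma_e$ in every state, which controls the back-action of later stages on earlier ones globally. The full proof is in Appendix A.

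To recover the setting of Ref. [1], encode the inputs in chemical potentials at a common temperature and add one reference reservoir at a different temperature. Then $K\cap\Delta=\emptyset$, so the output chemical potential approximates any continuous function, without rescaling. Only the graph and its tunnel couplings depend on the target.

Theorem 1 also reaches maps that NDC cannot provide. With one charge and currents that always flow downhill, every output lies between the smallest and largest clamped potentials. Here the outputs may lie anywhere in $\Omega$, and the inputs themselves supply the necessary free energy.

## III. Synthesis of transport laws

An output reservoir delivers no current, so Theorem 1 says nothing about a network under load. We now ask which currents a network can sustain.

### A. Thermodynamic constraints

At steady state the terminal currents sum to zero, and the entropy production is
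$$
\sum_i x_i\cdot J_i=\sum_{e=(\alpha,\beta)}\big[\xi_\alpha(\epsilon_e)-\xi_\beta(\epsilon_e)\big]I_e . \tag{6}
$$
Each term on the right is nonnegative and vanishes only if $I_e=0$. For $x\in\Delta$ the left side is zero, so all currents vanish. There are no further constraints.

**Theorem 2 (Universal transport).** *Let $K\subset\Omega^n$ be compact and $\mathcal J:K\to(\mathbb R^2)^n$ continuous. Then $\mathcal J$ is a uniform limit of transport laws of networks that are well posed on $K$ if and only if*

1. *$\sum_i\mathcal J_i=0$ on $K$,*
2. *$\sum_i x_i\cdot\mathcal J_i\ge0$ on $K$,*
3. *$\mathcal J=0$ on $K\cap\Delta$.*

*If $\mathcal J$ is smooth and satisfies condition 1 near $K$, and condition 2 is strict on $K$, the first derivatives can be made to converge as well.*

Here the dot levels may depend on the target and the accuracy.

*Proof sketch.* Every such law is close to a sum of terms $\rho(x)(w\cdot x)\,w$. Each term is a fixed pattern of currents $w$, driven by its own affinity $w\cdot x$ through a conductance $\rho(x)\ge0$. We realize it with a ring of levers that passes through a control reservoir. Electrons enter and leave that reservoir at the same energy, so it sets the conductance of the ring without being loaded. Theorem 1 then supplies the control signal. The full proof is in Appendix B.

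Equality is allowed in condition 2. Theorem 2 therefore covers machines that approach reversible operation, with prescribed currents, over a whole range of operating conditions.

### B. Emergent NDC

Take two terminals at the same temperature. By Theorem 2, any continuous characteristic $I(\mu_1,\mu_2)$ with $(\mu_1-\mu_2)I\ge0$ and $I(\mu,\mu)=0$ can be approximated on compact sets. This includes the electrostatically shifted dots of Ref. [1] at equal temperatures. That self-heating can produce NDC is familiar from thermistors. Here it produces every characteristic that the second law allows.

### C. Multistability, oscillations and chaos

Computing by relaxation presupposes that the network settles. The absence of NDC does not guarantee this.

**Corollary 1.** *Let $a\neq b$ be two states, $X$ a smooth vector field on $\Omega^m$, and $B\subset\Omega^m$ a closed ball. There are networks with just two terminals, clamped at $a$ and $b$, with the following property for suitable capacities. The dynamics has a locally invariant, locally attracting manifold, parametrized by the states $\xi\in B$ of $m$ reservoirs, on which the vector field is arbitrarily $C^1$-close to $X$.*

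*Proof.* Give the $m$ reservoirs unit capacity and regard them temporarily as terminals, with $K=B\times\{a\}\times\{b\}$. Define
$$
\mathcal J_\alpha=-\mathcal C_\alpha(\xi_\alpha)X_\alpha(\xi),\qquad \mathcal J_b=\Lambda(b-a),\qquad \mathcal J_a=-\mathcal J_b-\sum_\alpha\mathcal J_\alpha .
$$
The entropy production on $K$ is $\Lambda|a-b|^2+\sum_\alpha(\xi_\alpha-a)\cdot\mathcal J_\alpha$, which is positive for large $\Lambda$. Approximate this law in $C^1$ by Theorem 2. Then unclamp the $m$ reservoirs and give all other free reservoirs capacity $\eta$.

We use Fenichel's theorem [14] in the following form. Suppose the fast equilibria of a smooth slow–fast system form a compact graph and are linearly stable. Then for small $\eta$ there is a nearby locally invariant, locally attracting graph, on which the vector field converges in $C^1$ to the reduced field as $\eta\to0$. Well-posedness gives the hypothesis. The reduced field is $-\mathcal C_\alpha^{-1}(\mathcal J_\theta)_\alpha$, which is $C^1$-close to $X$. ∎

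Hyperbolic attractors persist under small $C^1$ perturbations [15]. Any nonzero bias can therefore sustain any finite number of stable steady states, a limit cycle, or a chaotic attractor.

### D. A minimal example: two probes

With one free reservoir and at least two distinct levels attached to it, Eq. (1) gives $(\xi'-\xi)\cdot[J(\xi')-J(\xi)]>0$ for $\xi'\neq\xi$. There is then at most one steady state, in agreement with Ref. [13]. This is as far as uniqueness extends.

**Proposition 1.** *There is a network with two free reservoirs and six dots that has at least two steady states, although each free reservoir is attached to terminals at two distinct levels.*

The construction is given in Appendix C.

## IV. Conclusions

We determined the closure of the input–output maps and of the transport laws of rigid quantum dots between thermally isolated reservoirs. Both are described by the laws of thermodynamics alone. The need for NDC is thus a feature of networks with a single conserved charge. With two charges, the transition to universal computation occurs between two and three dot levels.

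Our results concern mean currents, and we have not bounded the size of the networks or the range of their couplings. The steady states in Theorems 1 and 2 are nondegenerate and so survive a sufficiently weak heat leak to phonons, but we have not estimated how weak it must be. It also remains open whether Theorem 2 holds with three fixed levels, or with global attraction.

# Supplementary Information

## Appendix A: Universal approximation with three levels

We first approximate the target by an idealized feedforward program and then realize the program as a network. Three ingredients are borrowed. Addition by lines in three directions is classical in web geometry. Extracting monomials from a smooth nonlinearity is standard for neural networks [16]. Geometrically decreasing couplings are used in Ref. [3], and a weakly coupled output layer in Ref. [1].

### 1. Setting and definitions

Fix levels $\epsilon_1<\epsilon_2<\epsilon_3$. The $C^1$ norm of a function is the maximum over $K$ of its size and that of its derivative. Positive constants $c,c',\dots$ are uniform in $x\in K$ and may change from line to line.

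**Programs.** A *program* starts from $x_1,\dots,x_n$ and appends values $y_1,\dots,y_M\in\mathbb R^2$. For each $y_k$ we choose two of the three levels and, for each chosen level $\epsilon$, a probability vector $p^{k,\epsilon}$ on the earlier entries $y$ of the list. The *gate* $y_k$ is defined by the two equations
$$
f(y_k(\epsilon))=\sum_{y}p^{k,\epsilon}_y\,f(y(\epsilon)). \tag{A1}
$$
Each $y_k$ is a smooth function of $x$. The program is *admissible* if $y_k(x)\in\Omega$ for all $k$ and all $x\in K$. A gate is a *lever* if both probability vectors are point masses, in which case it is linear.

**Coercivity.** Let $L=\partial J/\partial\xi$ be the response matrix of the free nodes at a steady state. We call the steady state *coercive* if, for some weights $\omega_\alpha>0$,
$$
\sum_\alpha\omega_\alpha\,z_\alpha\cdot(Lz)_\alpha\ge c|z|^2\qquad\text{for all }z. \tag{A2}
$$
The linearized dynamics is $\mathcal C_\alpha\dot z_\alpha=-(Lz)_\alpha$. Under Eq. (A2), the form $\sum_\alpha\omega_\alpha z_\alpha\cdot\mathcal C_\alpha z_\alpha$ is a strict Lyapunov function. Coercivity therefore implies linear stability for all capacities.

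**Small signals.** Let $\mathcal V$ be the set of smooth $h:\Omega^n\to\mathbb R^2$ for which there are admissible programs, one for each small $t>0$, producing a value $x_1+th+o(t)$. The error is measured in the $C^1$ norm.

### 2. Lemmas

**Lemma 1.** *There is a basis of $\mathbb R^2$ with the following property. For every matrix $S$ with integer entries in that basis, a fixed sequence of levers computes $a+S(b-b')$ from $a,b,b'$. All intermediate values lie within $c_S(|b-a|+|b'-a|)$ of $a$.*

*Proof.* Choose nonzero $\lambda_r$ with $\sum_r\lambda_rv_{\epsilon_r}=0$, and put $a^r=\lambda_ra(\epsilon_r)$. Then $a^1+a^2+a^3=0$, and we use $(a^1,a^2)$ as coordinates. A lever copies two of the three components from earlier values. Its third component is minus their sum.

Let $\{r,s,t\}=\{1,2,3\}$. The lever with $r$-component $a^r$ and $s$-component $b^s$ has $t$-component $-a^r-b^s$. The lever with this $t$-component and with $s$-component $b'^s$ has $r$-component $a^r+b^s-b'^s$. We can thus add $\pm(b^s-b'^s)$ to an $r$-component whenever $s\ne r$. Since $b^r-b'^r=-(b^s-b'^s)-(b^t-b'^t)$, we can do so for $s=r$ too.

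Repeating these steps gives each of the two coordinates of $a+S(b-b')$, and a last lever combines them. Every intermediate value is linear in $(a,b,b')$ and equals $a$ when $a=b=b'$, which gives the bound. ∎

**Lemma 2.** *There is a vector space $\mathcal A$ of scalar functions with $\mathcal V=\mathcal A\times\mathcal A$. For $r=1,2$, put*
$$
u_r=x_1(\epsilon_r),\qquad \vartheta_r=1-2f(u_r),\qquad g_{ir}=\frac{f(x_i(\epsilon_r))-f(u_r)}{f'(u_r)} .
$$
*Then $g_{ir}\in\mathcal A$. Moreover, if $h,h',h''\in\mathcal A$, then $\vartheta_rhh'\in\mathcal A$ and $hh'h''\in\mathcal A$.*

*Proof.* Every gate appended below tends to $x_1$ uniformly on $K$ as $t\to0$, so admissibility is preserved for small $t$.

Rescaling $t$ shows that $\mathcal V$ is closed under positive multiples. By Lemma 1, it is closed under sums and integer matrices. It is therefore a vector space closed under all real $2\times2$ matrices. Hence $\mathcal V=\mathcal A\times\mathcal A$, and every constant linear functional maps $\mathcal V$ into $\mathcal A$.

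The gate with weights $(1-t,t)$ on $(x_1,x_i)$ at the levels $\epsilon_1,\epsilon_2$ has $y(\epsilon_r)=u_r+tg_{ir}+O(t^2)$. Thus $g_{ir}\in\mathcal A$.

Now let $h\in\mathcal A$. Take a value $y=x_1+t(h,0)+o(t)$ and set $s_r=y(\epsilon_r)-u_r=th+o(t)$. Lemma 1 gives $x_1-2(y-x_1)$ exactly. Let $Y$ be the gate that mixes $y$ and this value with weights $(\frac23,\frac13)$ at the levels $\epsilon_1,\epsilon_2$. At $u_r$ we have $f''/f'=\vartheta_r$ and $f'''/f'=(3\vartheta_r^2-1)/2$. Taylor's formula gives
$$
\begin{aligned}
Y(\epsilon_r)&=f^{-1}\big(\tfrac23f(u_r+s_r)+\tfrac13f(u_r-2s_r)\big)\\
&=u_r+\vartheta_rs_r^2-\tfrac16(3\vartheta_r^2-1)s_r^3+s_r^4R(u_r,s_r),
\end{aligned} \tag{A3}
$$
with $R$ smooth. Using $t^2$ as the small parameter, we find $\vartheta_rh^2\in\mathcal A$. Polarization gives $\vartheta_rhh'\in\mathcal A$.

Repeat the construction starting from the exact reflection $2x_1-y$. This gives a value $\tilde Y$ obeying Eq. (A3) with $-s_r$ in place of $s_r$. The quadratic terms cancel exactly in $x_1+\tilde Y-Y$. Using $t^3$ as the small parameter, we find $(3\vartheta_r^2-1)h^3\in\mathcal A$. We already know that $\vartheta_r^2h^3=\vartheta_rh\,(\vartheta_rh^2)\in\mathcal A$. Hence $h^3\in\mathcal A$, and polarization gives $hh'h''\in\mathcal A$. ∎

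**Lemma 3.** *Given an admissible program, introduce a free reservoir $k$ for each gate. For each positive weight $p^{k,\epsilon}_y$, join it to the reservoir of $y$ by a dot of level $\epsilon$ and coupling $\eta^kp_y^{k,\epsilon}$. For small $\eta>0$ and all $x\in K$, this network has exactly one steady state $\xi^\star(x)$. It is coercive and attracts every initial state, for all capacities. Moreover, $\xi_k^\star\to y_k$ in $C^1$ as $\eta\to0$.*

*Proof.* Let $Y_k$ be the value that Eq. (A1) assigns to gate $k$ when applied to the actual states of the earlier reservoirs. Then
$$
\eta^{-k}J_k=\sum_{\epsilon}\big[f(\xi_k(\epsilon))-f(Y_k(\epsilon))\big]v_\epsilon+\eta R_k , \tag{A4}
$$
where the sum runs over the two levels of the gate and $R_k$ collects the dots leading to later reservoirs. The function $R_k$ is smooth, including at $\eta=0$. Since $0<f<1$, it is bounded on the entire state space, uniformly for $0\le\eta\le1$.

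*Existence and uniqueness.* At a steady state, Eq. (A4) gives $f(\xi_k(\epsilon))=f(Y_k(\epsilon))+O(\eta)$ at both levels. By induction on $k$, every steady state lies within $O(\eta)$ of $y(x)$.

At $\eta=0$ and $\xi=y(x)$, the right side of Eq. (A4) vanishes. Its Jacobian $L^0$ is block lower triangular, with positive definite diagonal blocks $\sum_\epsilon f'(y_k(\epsilon))v_\epsilon v_\epsilon^\top$. The implicit function theorem and compactness of $K$ now give existence, uniqueness and $C^1$ convergence. Admissibility ensures that $\xi_k^\star\in\Omega$.

*Coercivity.* With $\tilde z_k=\lambda^kz_k$ we have
$$
\sum_k\lambda^{2k}z_k\cdot(L^0z)_k=\sum_{j\le k}\lambda^{k-j}\,\tilde z_k\cdot L^0_{kj}\tilde z_j .
$$
This is positive definite for a fixed small $\lambda>0$. By continuity, Eq. (A2) holds for small $\eta$ with $\omega_k=\lambda^{2k}\eta^{-k}$. It holds throughout a ball $U$ around $y(x)$ whose radius does not depend on $\eta$ or $x$.

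*Solutions exist for all times.* The currents are bounded, so Eqs. (2) and (3) bound $|\mu_k|$ and $T_k$ from above on finite time intervals. The same equations give
$$
\tfrac{\pi^2}{3}C_k\dot T_k=\xi_k\cdot J_k. \tag{A5}
$$
For $\phi\in[0,1]$ and real $u$,
$$
u\,[f(u)-\phi]\ge\min(\phi,1-\phi)\,|u|-1.
$$
Suppose the earlier reservoirs stay in a compact subset of $\Omega$ during a finite interval, so that $Y_k$ is bounded. Apply this inequality to the two terms of the sum in Eq. (A4) and to each remaining dot. It gives $\xi_k\cdot J_k\ge c|\xi_k|-c'\ge c/T_k-c'$, with constants depending on the trajectory and the interval. Thus $T_k$ stays away from zero. By induction, no solution leaves the state space in finite time.

*Global attraction.* For a reference state $\bar\xi$ with parameters $(\bar\mu,\bar T)$, define the availability
$$
D(\xi;\bar\xi)=\frac{(\mu-\bar\mu)^2+\frac{\pi^2}{3}(T-\bar T)^2}{2\bar T}.
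$$
Equations (2), (3) and (A5) yield
$$
C_k\frac{d}{dt}D(\xi_k;\bar\xi)=-(\xi_k-\bar\xi)\cdot J_k. \tag{A6}
$$
We claim that $d:=|\xi_k-y_k|$ is $O(\eta)$ at all late times, with a constant independent of the capacities and the initial state. Assume this for the earlier reservoirs. Then eventually $Y_k=y_k+O(\eta)$. At one of the two levels we have $|(\xi_k-y_k)(\epsilon)|\ge cd$, and $f$ is increasing, so Eq. (A4) gives
$$
\eta^{-k}(\xi_k-y_k)\cdot J_k\ge d\,\big[c\min(d,1)-c'\eta\big].
$$
For small $\eta$, the function $D(\xi_k;y_k)$ therefore decreases at a rate bounded away from zero whenever $d\ge2c'\eta/c$. It eventually stays at or below its maximum on the ball $d\le2c'\eta/c$, which is $O(\eta^2)$. This proves the claim.

For small $\eta$, every trajectory thus eventually remains in $U$. Integrating Eq. (A2) along the segment from $\xi^\star$ to $\xi$ and using Eq. (A6), we obtain there
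$$
\frac{d}{dt}\sum_k\omega_kC_kD(\xi_k;\xi_k^\star)\le-c|\xi-\xi^\star|^2 .
$$
Hence $\xi\to\xi^\star$. ∎

### 3. Proof of Theorem 1

For $x\in\Delta$, setting every reservoir equal to $x_1$ gives a steady state. By uniqueness, Eq. (5) holds for every well-posed network, and so for every uniform limit. For the converse it suffices to treat $m=1$, since programs can be concatenated.

**Step 1. An algebra that separates inputs.** Put $\vartheta=\vartheta_2-\vartheta_1=2[f(u_1)-f(u_2)]$. This is positive because $x_1$ has positive temperature. By Lemma 2, $\mathcal B:=\vartheta\mathcal A$ is an algebra, since $(\vartheta h)(\vartheta h')=\vartheta\,(\vartheta hh')$.

The function $H=\sum_{i,r}g_{ir}^2$ vanishes exactly on $\Delta$. Lemma 2 gives $\vartheta_1H\in\mathcal A$ and $g_{ir}H\in\mathcal A$. It follows that $\vartheta^2H^2=\sum_{i,r}(\vartheta g_{ir})(\vartheta g_{ir}H)\in\mathcal B$. Thus all components of
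$$
\Psi:=\big((\vartheta g_{ir})_{i,r},\ \vartheta\vartheta_1H,\ \vartheta^2H^2\big)
$$
belong to $\mathcal B$.

The map $\Psi$ vanishes exactly on $\Delta$, and away from $\Delta$ it has a smooth left inverse. Indeed, its first components give $\vartheta^2H$, and the last then gives $H$ and $\vartheta$. From these we recover $\vartheta_1$, $\vartheta_2$ and all $g_{ir}$. They determine $x_1$ and then every $x_i$.

**Step 2. Density.** Let $h$ be a component of $F-x_1$. By Eq. (5), it vanishes on $K\cap\Delta$, so $\vartheta h$ is constant on the fibers of $\Psi|_K$. Since $K$ is compact, $\vartheta h=G\circ\Psi$ for a continuous function $G$ on $\Psi(K)\cup\{0\}$ with $G(0)=0$.

Approximate $G$ uniformly by polynomials $P$ without constant term. Then $P\circ\Psi\in\mathcal B$, so the functions $(P\circ\Psi)/\vartheta\in\mathcal A$ approximate $h$ uniformly.

Suppose now that $K\cap\Delta=\emptyset$ and $F$ is smooth near $K$. The left inverse and a cutoff give a smooth $G$ that vanishes near $0$ and satisfies $\vartheta h=G\circ\Psi$ near $K$. The polynomial approximation can then be made in $C^1$.

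In either case we obtain $\tilde h\in\mathcal V$ such that $x_1+\tilde h$ is as close to $F$ as desired. In particular, we may assume $x_1+\tilde h\in\Omega$ on $K$.

**Step 3. Amplification.** For a large integer $N$, take $z_0=x_1$ and a program value $z_1=x_1+\tilde h/N+o(1/N)$. Use Lemma 1 to compute
$$
z_{k+1}=z_k+(z_k-z_{k-1}),\qquad 1\le k<N .
$$
Then $z_N=x_1+N(z_1-x_1)=x_1+\tilde h+o(1)$ in $C^1$.

All the new values, including the intermediate ones of Lemma 1, lie within $o(1)$ of the segment from $x_1$ to $x_1+\tilde h(x)$. Since $\Omega$ is convex, the union of these segments over $x\in K$ is a compact subset of $\Omega$. The program is therefore admissible for large $N$. Lemma 3 turns it into a network with all the stated properties, whose steady state is also coercive. ∎

## Appendix B: Synthesis of transport laws

### 1. Setting and notation

Let $W=\{w\in(\mathbb R^2)^n:\sum_iw_i=0\}$, and write $w\cdot x=\sum_iw_i\cdot x_i$. For $w\in W$ this vanishes on $\Delta$. An *elementary law* is a map
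$$
x\mapsto\rho(x)\,(w\cdot x)\,w, \tag{B1}
$$
where $w\in W$ and $\rho\ge0$ is continuous and vanishes on $K\cap\Delta$. In the *smooth case*, $K\cap\Delta=\emptyset$, the function $\rho$ is smooth near $K$, and $\|\cdot\|$ denotes the $C^1$ norm. Otherwise $\|\cdot\|$ is the uniform norm.

### 2. A controlled ring

**Lemma 4.** *Every elementary law can be approximated in $\|\cdot\|$ by transport laws of networks that are well posed on $K$.*

*Proof.* Fix $\tau>0$. We choose the parameters $A$, $\bar\epsilon$, the control network, $\delta$ and $\Gamma$, in this order.

**Step 1. The control signal.** Choose $p_0<0$ with $p_0+2\le x_i(\nu)$ for all $x\in K$, all $i$ and $\nu\in\{0,1\}$. Choose $A>0$ with $\rho/A<f'(p_0)/2$ on $K$.

As $\bar\epsilon\to\infty$, the function $f'(x_1(\bar\epsilon))$ decays exponentially in $C^1$. We can therefore fix $\bar\epsilon>1$ such that, on $K$,
$$
x_1(\bar\epsilon)<p_0,\qquad f'(x_1(\bar\epsilon))<\tfrac12f'(p_0),\qquad \|Af'(x_1(\bar\epsilon))\|<\tau .
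$$
The function $f'$ is an increasing diffeomorphism from $(-\infty,0)$ onto $(0,\frac14)$. Define $\bar p(x)<p_0$ by
$$
f'(\bar p)=f'(x_1(\bar\epsilon))+\rho/A .
$$
The map $F=x_1+(\bar p-x_1(\bar\epsilon),0)$ takes values in $\Omega$, satisfies Eq. (5), and has $F\cdot v_{\bar\epsilon}=\bar p$.

Appendix A provides a *control network* approximating $F$, with a unique and coercive steady state. Call its output reservoir $o$, and put $p(x)=\xi_o^\star(\bar\epsilon)$. We can arrange that
$$
p<p_0+1,\qquad\|Af'(p)-\rho\|<2\tau. \tag{B2}
$$
Multiplying all its couplings by a small constant leaves its steady state unchanged and makes its terminal currents smaller than $\tau$ in $\|\cdot\|$.

**Step 2. The ring.** Since $w\in W$, we can write, identically in $x$,
$$
w\cdot x=\sum_{l=1}^{\ell}\kappa_l\,\big[x_{i_l}(\nu_l)-x_1(\nu_l)\big],\qquad \kappa_l\in\mathbb R,\quad\nu_l\in\{0,1\}.
$$
For small $\delta>0$, define levels $\bar\epsilon_l\neq\nu_l$ by
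$$
v_{\bar\epsilon}=(1-\delta\kappa_l)\,v_{\bar\epsilon_l}+\delta\kappa_l\,v_{\nu_l}. \tag{B3}
$$
Put $b_0=o$. For $l=1,\dots,\ell$, add two free reservoirs:

- $a_l$, joined to $b_{l-1}$ at level $\bar\epsilon$ and to terminal $1$ at level $\nu_l$;
- $b_l$, joined to $a_l$ at level $\bar\epsilon_l$ and to terminal $i_l$ at level $\nu_l$.

These *strong dots* all have coupling $\Gamma$. Close the ring with a dot from $b_\ell$ to $o$, with level $\bar\epsilon$ and coupling $\gamma=A/\delta^2$. Let $I$ be its current, so that $|I|<\gamma$.

**Step 3. The steady state.** Consider any steady state of the combined network. Suppose that $b_l$ sends the current $I$ onward at level $\bar\epsilon$, as is the case for $l=\ell$. By Eq. (B3) and conservation of both charges, it receives $(1-\delta\kappa_l)I$ from $a_l$ and $\delta\kappa_lI$ from terminal $i_l$. Conservation at $a_l$ then shows that $a_l$ receives $I$ from $b_{l-1}$ and sends $\delta\kappa_lI$ to terminal $1$.

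By downward induction, each strong dot carries a fixed multiple of $I$, and the ring draws exactly $\delta I\,w$ from the terminals. The reservoir $o$ receives and emits the same current $Iv_{\bar\epsilon}$. The control network is therefore unloaded, and must be in its own unique steady state.

For $|I|\le\gamma$ and large $\Gamma$, Eq. (1) for the strong dots determines the states of $a_1,b_1,\dots,a_\ell,b_\ell$ successively, as smooth functions of $(x,I/\Gamma)$. At $I/\Gamma=0$ each strong dot equalizes the occupations at its ends, and Eq. (B3) gives
$$
\xi_{a_l}(\bar\epsilon)=\xi_{b_{l-1}}(\bar\epsilon),\qquad
\xi_{b_l}(\bar\epsilon)=\xi_{a_l}(\bar\epsilon)+\delta\kappa_l\big[x_{i_l}(\nu_l)-x_1(\nu_l)\big]. \tag{B4}
$$
For small $\delta$, these values are all below $p_0+2$, whereas the values at $\nu_l<\bar\epsilon$ are at least $p_0+2$. The ring states thus lie in $\Omega$, and they remain there for large $\Gamma$.

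The only remaining equation is that of the closing dot. It has the form
$$
I=\gamma\big[f\big(p+\delta\,w\cdot x+r(x,I/\Gamma)\big)-f(p)\big],
$$
with $r$ smooth and $r(x,0)=0$. For large $\Gamma$ the right side is a contraction of $[-\gamma,\gamma]$. Hence there is exactly one steady state.

As $\Gamma\to\infty$, the implicit function theorem gives
$$
\delta I\to A\,\frac{f(p+\delta\,w\cdot x)-f(p)}{\delta}\qquad\text{in }C^1 .
$$
As $\delta\to0$, the right side tends to $Af'(p)\,(w\cdot x)$ in $C^1$. By Eq. (B2), for small $\delta$ and then large $\Gamma$, the total transport law is within $O(\tau)$ of Eq. (B1). The implied constant depends only on $K$ and $w$.

**Step 4. Stability.** Normalize the weights of the control network so that $\omega_o=1$, and give weight one to the ring reservoirs. Let $z$ be a perturbation that vanishes on the terminals. For a dot $e=(\alpha,\beta)$ added in Step 2, put $s_e=(z_\alpha-z_\beta)(\epsilon_e)$. Its contribution to the left side of Eq. (A2) is
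$$
\gamma_ef'_\alpha\,s_e^2+\gamma_e(f'_\alpha-f'_\beta)\,s_e\,z_\beta(\epsilon_e),\qquad f'_\alpha:=f'(\xi_\alpha(\epsilon_e)).
$$
Since $f'=f(1-f)$, we have $\gamma_e|f'_\alpha-f'_\beta|\le|I_e|$, which is bounded independently of $\Gamma$. The numbers $f'_\alpha$ stay bounded away from zero as $\Gamma\to\infty$.

Let $s$ collect the $s_e$ of the strong dots. The perturbations of the ring reservoirs are linear functions of $(s,z_o)$, with coefficients independent of $\Gamma$. If $s=0$, the calculation leading to Eq. (B4) gives $z_{b_\ell}(\bar\epsilon)=z_o(\bar\epsilon)$. Therefore the $s_e$ of the closing dot is a linear function of $s$ alone.

The left side of Eq. (A2) is consequently at least
$$
c\,\Gamma|s|^2-c'|s|\,(|s|+|z_o|)+c''|z_{\rm control}|^2 ,
$$
with constants independent of $\Gamma$. Since $z_o$ is part of $z_{\rm control}$, this is positive definite for large $\Gamma$. The steady state is coercive, and the network is well posed. ∎

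### 3. Proof of Theorem 2

Necessity was shown in Sec. III A, since all three conditions pass to uniform limits. For sufficiency, note that well-posed networks sharing only their terminals form a well-posed network, and their transport laws add. By Lemma 4, it is enough to approximate $\mathcal J$ by a finite sum of elementary laws.

*Continuous case.* Let $\Pi$ be the orthogonal projection onto $W$, and put $\tilde{\mathcal J}=\mathcal J+\tau\Pi x$. This law takes values in $W$ and vanishes on $K\cap\Delta$. Elsewhere on $K$ it satisfies $x\cdot\tilde{\mathcal J}\ge\tau|\Pi x|^2>0$.

By compactness, $K$ is covered by $U_0=\{|\tilde{\mathcal J}|<\tau\}$ and finitely many relatively open sets
$$
U_k=\{x\in K:\ |\tilde{\mathcal J}(x)-w_k|<\tau,\ \ w_k\cdot x>0\},
$$
where each $w_k$ is a value of $\tilde{\mathcal J}$ on $K\setminus\Delta$. Take a partition of unity $\chi_k$ with compact supports in these sets. For $k\ge1$, put $\rho_k=\chi_k/(w_k\cdot x)$, extended by zero. These functions are continuous, nonnegative and zero on $K\cap\Delta$. The sum
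$$
\sum_{k\ge1}\rho_k\,(w_k\cdot x)\,w_k=\sum_{k\ge1}\chi_kw_k
$$
is within $\tau$ of $\tilde{\mathcal J}$. Letting $\tau\to0$ proves the claim.

*Smooth case.* Strictness in condition 2 implies $K\cap\Delta=\emptyset$. For each $x^0\in K$, the vector $\mathcal J(x^0)$ lies in the open half-space $\{w\in W:w\cdot x^0>0\}$. Choose a basis $(w_l)$ of $W$ in this half-space whose positive cone contains $\mathcal J(x^0)$ in its interior. Near $x^0$ we then have $\mathcal J=\sum_l\sigma_l(x)w_l$, with $\sigma_l$ smooth and positive and with $w_l\cdot x>0$. Dividing $\sigma_l$ by $w_l\cdot x$ and using a smooth partition of unity expresses $\mathcal J$ near $K$ exactly as a finite sum of smooth elementary laws. ∎

## Appendix C: Two probes with two steady states

**Lemma 5.** *Let $\xi,\xi'\in\Omega$ have different temperatures, and let $Q,Q'\in\mathbb R^2$ satisfy $(\xi'-\xi)\cdot(Q'-Q)>0$. Then two dots of distinct levels, leading to two suitable terminals, drain $Q$ from a reservoir in state $\xi$ and $Q'$ from the same reservoir in state $\xi'$.*

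*Proof.* Write $(\xi'-\xi)(\epsilon)=k(\epsilon-\epsilon_0)$ with $k\ne0$, and use the levels $\epsilon_\pm=\epsilon_0\pm h$. In the basis $v_{\epsilon_\pm}$, the vector $Q=(Q^N,Q^E)$ has coordinates
$$
Q_\pm=\frac{Q^N}{2}\pm\frac{Q^E-\epsilon_0Q^N}{2h}=\frac{Q^N}{2}\pm\frac{(\xi'-\xi)\cdot Q}{2kh},
$$
and likewise for $Q'$. Set
$$
\gamma_\pm:=\frac{Q'_\pm-Q_\pm}{f(\xi'(\epsilon_\pm))-f(\xi(\epsilon_\pm))}
=\frac{(\xi'-\xi)\cdot(Q'-Q)}{2k^2f'(\xi(\epsilon_0))\,h^2}\,\big(1+O(h)\big).
$$
These couplings are positive for small $h$. The dots drain the required currents in both states if the terminal occupations at $\epsilon_\pm$ are
$$
f(\xi(\epsilon_\pm))-Q_\pm/\gamma_\pm=f(\xi(\epsilon_0))+O(h).
$$
These numbers lie in $(0,1)$ for small $h$, so they are attained by a choice of terminal chemical potentials. ∎

*Proof of Proposition 1.* Join two free reservoirs $\alpha$ and $\beta$ by dots of unit coupling at the levels $0$ and $1$. Specify a state by the pair $(\xi(0),\xi(1))$, and take
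$$
\xi_\alpha=(0,-10),\quad\xi_\beta=(10,0),\qquad \xi_\alpha'=(1,-8),\quad\xi_\beta'=(12,1).
$$
The inverse temperatures are $10$, $10$, $9$ and $11$. Let $P=I_0v_0+I_1v_1$ and $P'$ be the currents from $\alpha$ to $\beta$ in the two configurations. Then
$$
\begin{aligned}
I_0'-I_0&=[f(1)-f(0)]-[f(12)-f(10)]\in(0.23,\,0.24),\\
I_1'-I_1&=[f(-8)-f(-10)]-[f(1)-f(0)]\in(-0.24,\,-0.23).
\end{aligned}
$$
Consequently,
$$
\begin{aligned}
(\xi_\alpha'-\xi_\alpha)\cdot(P'-P)&=(I_0'-I_0)+2(I_1'-I_1)<0,\\
(\xi_\beta'-\xi_\beta)\cdot(P'-P)&=2(I_0'-I_0)+(I_1'-I_1)>0 .
\end{aligned}
$$
Apply Lemma 5 to $\alpha$ with $(Q,Q')=(-P,-P')$ and to $\beta$ with $(Q,Q')=(P,P')$. In the resulting six-dot network, the total current leaving each free reservoir vanishes in both configurations. Both are therefore steady states. ∎
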